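# Drill: Rehearsing for Rare States in Nonepisodic RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of nonepisodic reinforcement learning (RL) with Gaussian process dynamics depends on the time the system needs to mix. Under Gaussian noise of standard deviation $\sigma$, the span $H$ of the bias can be exponential in $1/\sigma^2$. We determine the exponent of the minimax regret in this regime for smooth isotropic kernels. For horizons $T\ge H$, the regret is $H+\min\{T^{2/3},\sqrt{HT}\}$ if the kernel extends to an entire function, as the RBF kernel does. Otherwise it is $\sqrt{HT}$, as in finite MDPs. The faster rate is attained by Drill, which tries costly actions in common states and extrapolates their effect to rare ones. An algorithm that only executes candidate policies cannot attain it in general. We also show that with RBF dynamics a near-optimal policy can be identified long before the system mixes. A trajectory of length $\exp\Theta(\log^2(1/\sigma)/\log\log(1/\sigma))$ is necessary and sufficient.

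## 1 Introduction

An agent that is never reset must learn from the states its own trajectory visits. Sukhija et al. (2024) showed that this is possible for nonlinear dynamics in a reproducing kernel Hilbert space (RKHS). Their algorithm NeoRL has regret at most $C\,\Gamma_T\sqrt T$, where $\Gamma_T$ is the maximum information gain. In their analysis the Gaussian noise takes over the role of the reset, since it eventually carries the system everywhere. The waiting time is hidden in $C$, which is exponential in $1/\sigma^2$.

This wait is real. A system with two stable operating regimes can spend $H=e^{\Theta(1/\sigma^2)}$ steps in one before it crosses to the other. Its average cost then depends on what the controller does during these rare crossings. We ask whether the agent has to experience the crossings in order to learn how to handle them.

In a finite MDP it does, and this is the source of the $\sqrt{HT}$ lower bound (Jaksch et al., 2010). A kernel, however, links the dynamics in rare states to the dynamics in common ones. We determine when this link helps, and by how much.

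**Contributions**

1. We propose Drill, which precedes optimistic planning with a rehearsal phase of random actions. Up to factors $H^{o(1)}$, its regret is $H+T^{2/3}$ for entire kernels. Without rehearsal it is $H+\sqrt{HT}$ for all the kernels we consider. In comparison, the bound for NeoRL is of order at least $H\sqrt T$.
2. We prove matching lower bounds. The rate $\sqrt{HT}$ can be beaten exactly when the kernel is entire and $H\ll T\ll H^3$. The information gain does not detect this distinction, since it is $T^{o(1)}$ on both sides.
3. We determine, up to constants in the exponent, how long a trajectory is needed to identify a near-optimal policy. For spectral densities $e^{-|\omega|^p}$, the length is quasi-polynomial in $1/\sigma$ if $p\ge1$ and exponential if $p<1$. With random resets it is polynomial for every $p$.

## 2 Problem Setting

We consider the system
$$x_{t+1}=f^*(x_t,u_t)+\sigma w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I),$$
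with $x_t\in\mathbb R^d$ and $u_t\in\mathcal U=[-1,1]^{d_u}$. We write $z=(x,u)$. The closed ball of radius $r$ around $y$ is $\mathbb B(y,r)$, and $\mathbb B_r=\mathbb B(0,r)$. The standard normal distribution function is $\Phi$. For a bounded function $h$, let $\mathrm{sp}(h)=\sup h-\inf h$ and $\bar h(m)=\mathbb E\,h(m+\sigma w)$.

**Task** A task consists of a Borel cost $c(x,u)\in[0,1]$, a class $\Pi$ of stationary Borel policies, and an initial state $x_0$. All three are known to the agent. Let $A(\pi,f)$ be the average cost of $\pi$ under the dynamics $f$, and let $A^*=\inf_{\pi\in\Pi}A(\pi,f^*)$. The agent may play any actions in $\mathcal U$. Its regret is
$$R_T=\mathbb E\sum_{t<T}\big(c(x_t,u_t)-A^*\big).$$

### 2.1 Assumptions

**Assumption 2.1 (Kernel).** The kernel is $k(z,z')=k_X(x-x')\,k_U(u,u')$, with $k(z,z)\le1$. Here
$$k_X(x)=\int e^{i\omega\cdot x}S(|\omega|)\,d\omega,$$
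where $S$ is positive and nonincreasing and has finite moments of all orders. The kernel $k_U$ is $C^\infty$, and its RKHS contains the constants and the first input coordinate.

Control-affine systems are the case $k_U\propto1+u^\top u'$. The condition on the RKHS of $k_U$ is needed only for the lower bounds. In particular, the upper bounds also hold for the RBF kernel on the joint variable $z$.

**Assumption 2.2 (Dynamics).** Each component satisfies $\|f^*_j\|_k\le B$.

It follows that $|f^*|\le b:=\sqrt d\,B$. Hence any two transition laws are within total variation distance $1-2\Phi(-b/\sigma)$. By Dobrushin's contraction, every policy has a unique invariant law and a bias $h=h_{\pi,f}$ with
$$h(x)+A(\pi,f)=c(x,\pi(x))+\bar h\big(f(x,\pi(x))\big),\qquad \mathrm{sp}(h)\le\tau:=\frac1{2\Phi(-b/\sigma)}=e^{O(1/\sigma^2)}.\tag{1}$$

**Assumption 2.3 (Bias).** We have $\mathrm{sp}(h_{\pi,f^*})\le H$ for all $\pi\in\Pi$.

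Let $\mathcal F_{B,H}$ be the set of dynamics that satisfy Assumptions 2.2 and 2.3. The agent knows $k,\sigma,B,H$ and $T$. By (1), the choice $H=\tau$ is always valid. We work on the scale that (1) suggests: for fixed $a,\theta>0$,
$$H=e^{a/\sigma^2},\qquad T=\lceil H^\theta\rceil,\qquad\sigma\to0.\tag{2}$$

**Definition 2.4 (Regret exponent).** Let $R^*=\sup_{\text{task}}\inf_{\text{algorithm}}\sup_{f^*\in\mathcal F_{B,H}}R_T$. The regret exponent is
$$\rho(\theta)=\sup_{B}\ \limsup_{\sigma\to0}\frac{\log R^*}{\log H}.$$

We take the supremum over $B$ because, by (1), a small ball contains no system with span as large as $H$.

**Definition 2.5 (Entire kernel).** The kernel is *entire* if $\int e^{\lambda|\omega|}S(|\omega|)\,d\omega<\infty$ for every $\lambda$. Equivalently, $k_X$ extends to an entire function.

The RBF kernel is entire. The rational quadratic kernel $(1+|x|^2)^{-\alpha}$ is real analytic but not entire.

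## 3 Drill

Fix a constant $D\ge b+1$ so large that, for small $\sigma$,
$$T\tau\sigma^{-1}\,\mathbb P(\sigma|w|>D-b)\le1.\tag{3}$$
We fit a kernel ridge model with unit regularization to the transitions that start in $Z=\mathbb B_D\times\mathcal U$. Let $\mu_t$ be its mean at time $t$. With $k_z=k(z,\cdot)$, put
$$V_t=I+\sum_{i<t}\mathbf 1_Z(z_i)\,k_{z_i}\otimes k_{z_i},\qquad s_t(z)^2=\langle k_z,V_t^{-1}k_z\rangle .$$
Let $\Gamma$ be the largest possible value of $\frac12\log\det V_T$, and let $\beta=B+1+\sigma\sqrt{2\Gamma+2\log(dT)}$. The plausible models are
$$\mathcal M_t=\{f\in\mathcal F_{B,H}:\ |f_j-\mu_{t,j}|\le\beta s_t\text{ on }Z\text{ for all }j\}.$$

> **Drill with rehearsal length $N$**
> 1. For $t<N$, play independent uniform actions.
> 2. At the current time $t'$, choose $(\pi,f)\in\Pi\times\mathcal M_{t'}$ that minimizes $A(\pi,f)$ up to $1/T$. If there is no such pair, choose any pair in $\Pi\times\mathcal F_{B,H}$.
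> 3. Follow $\pi$ until $\det V_t>2\det V_{t'}$. Then return to step 2.

Steps 2 and 3 are the optimistic planning of NeoRL, combined with a span constraint (Bartlett & Tewari, 2009) and the switching rule of Abbasi-Yadkori & Szepesvári (2011). We do not claim that step 2 is computationally efficient.

### 3.1 Theoretical Results

Assumption 2.1 holds throughout.

**Theorem 3.1 (Regret of Drill).** In the regime (2), the following hold uniformly over tasks and $f^*\in\mathcal F_{B,H}$.

1. With $N=0$, we have $R_T\le H^{o(1)}(H+\sqrt{HT})$.
2. If the kernel is entire and $N=\lceil T^{2/3}\rceil$, then $R_T\le H^{o(1)}(H+T^{2/3})$.

In the second bound, the span enters only additively. Together with the trivial bound $R_T\le T$, these rates are optimal.

**Theorem 3.2 (Minimax regret).** For every $a>0$, the exponent $\rho(\theta)$ is as follows.

| | $\theta\le1$ | $1\le\theta\le\frac32$ | $\frac32\le\theta\le3$ | $\theta\ge3$ |
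|---|---|---|---|---|
| entire kernel | $\theta$ | $1$ | $2\theta/3$ | $(1+\theta)/2$ |
| any other kernel | $\theta$ | $(1+\theta)/2$ | $(1+\theta)/2$ | $(1+\theta)/2$ |

The lower bounds hold with a Lipschitz cost and with $\Pi$ the class of all continuous policies.

We call an algorithm *on-policy* if it always plays $u_t=\pi_t(x_t)$ for some $\pi_t\in\Pi$. NeoRL is on-policy, as are greedy planning and Thompson sampling over $\Pi$.

**Corollary 3.3 (On-policy learning is suboptimal).** Let $1<\theta<3$ and $\epsilon>0$. For every kernel there are $B$ and a task such that, for small $\sigma$, every on-policy algorithm has $R_T\ge H^{-\epsilon}\sqrt{HT}$ for some $f^*\in\mathcal F_{B,H}$.

For the RBF kernel and $T=H^{3/2}$, this is about $H^{5/4}$, whereas Drill pays $H^{1+o(1)}$. The task in the corollary has a restricted policy class, whose members act only in rare states.

We next ask how long it takes to *identify* a good policy, with no bound on the span. Let $N^*$ be the smallest trajectory length with the following property: for every task, some algorithm returns $\hat\pi\in\Pi$ with $A(\hat\pi,f^*)\le A^*+\frac1{10}$, with probability at least $\frac23$, for all $f^*$ satisfying Assumption 2.2.

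**Theorem 3.4 (Learning before mixing).** Let $S(\xi)\propto e^{-\xi^p}$ with $p>0$, and let $L=\log(1/\sigma)$. For every sufficiently large fixed $B$, as $\sigma\to0$,
$$\log N^*=\begin{cases}\Theta(L^2/\log L),&p>1,\\ \Theta(L^2),&p=1,\\ \Theta(\sigma^{-2}),&p<1.\end{cases}$$
If the agent may reset the state to a draw from $\mathcal N(0,I)$, then $\sigma^{-O(1)}$ transitions suffice for every $p$.

The RBF kernel is the case $p=2$.

**Proof sketch** Rehearsal makes the model accurate to $N^{-1/2}$ on some small ball, whose location the agent does not control. For entire kernels, this accuracy extends to all of $Z$ with an arbitrarily small loss in the exponent. A uniform model error changes the average cost by a factor that is polynomial in $1/\sigma$, however slowly the system mixes. The regret is therefore about $N+T/\sqrt N+H$.

For the lower bounds, we build a system with two wells and a small input gain of unknown sign. The input matters on a set that is visited once in $H$ steps. The agent must either wait for these visits or pay for experiments in the wells. If the kernel is not entire, the gain can be made invisible from the wells.

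## 4 Related Work

**Average cost RL for finite state-action spaces** Jaksch et al. (2010) prove the square-root lower bound. Zhang & Ji (2019) attain the rate $\sqrt{HT}$, and Zamir et al. (2026) refine it and study the role of prior knowledge of the span. Theorem 3.1(1) adapts the total variance argument of this literature. Wang (2026) shows that, for broad classes of finite MDPs, identifying a policy from one trajectory is no harder in the worst case than with a generative model. Theorem 3.4 exhibits a superpolynomial gap for kernel dynamics.

**RL for nonlinear systems** The closest results are the nonepisodic bounds of Sukhija et al. (2024, 2025), which treat the mixing time as a constant multiplying $\sqrt T$. Sukhija et al. (2024) allow unbounded costs and rougher kernels, which we do not. Kakade et al. (2020) and Flynn et al. (2026) study the episodic case, and we use the $\chi^2$ comparison of the former. Hu & Simchi-Levi (2026) determine the minimax regret for episodic Sobolev MDPs at a fixed episode length. We know of no earlier bound that is sharp jointly in $H$ and $T$ for the present model.

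**Paying for information** The rate $T^{2/3}$ is familiar from partial monitoring (Bartók et al., 2014). Lattimore & Szepesvári (2017) show that optimism can overlook informative actions. Lower bounds based on the sign of a small input gain appear in linear control (Cassel et al., 2020).

**Analyticity and sensitivity** Musavi et al. (2024) show that random inputs identify systems with finitely many analytic features. Lemma A.3 uses the classical method of extrapolating by polynomials; see Demanet & Townsend (2019). O'Cinneide (1993) showed that stationary laws of finite chains are stable under small relative perturbations, regardless of mixing. That result motivates Lemma B.1, an auxiliary estimate whose exponent we do not optimize.

## 5 Conclusion

With an entire kernel, an agent can prepare for rare states without visiting them, and this lowers the minimax regret for $H\ll T\ll H^3$. With any other kernel in our class, the finite-MDP rate is optimal. Our results are asymptotic, with the dimension fixed. We leave open the exponent at a fixed norm bound $B$, adaptation to an unknown $H$, and whether optimism is suboptimal when $\Pi$ contains all policies.

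# Appendices

Throughout, $\sigma$ is sufficiently small. The positive constants $C$ and $\kappa$ may change from line to line and do not depend on $\sigma$ or on the task. We write $\bar d=d+d_u$.

## A Bounding the epistemic uncertainty in unvisited states

We first collect standard facts about the model.

**Lemma A.1.**

1. With probability at least $1-1/T$, we have $|f^*_j-\mu_{t,j}|\le(\beta-1)s_t$ for all $j$ and $t\le T$.
2. $\sum_{t<T}\mathbf 1_Z(z_t)s_t(z_t)^2\le4\Gamma$.
3. There are at most $M=1+3\Gamma$ planning episodes. In an episode that starts at $t'$, we have $s_{t'}^2\le2s_t^2$.
4. $\Gamma\le T^{o(1)}$.

*Proof.* (1) Let $Y_t=\sum_{i<t}\mathbf 1_Z(z_i)\sigma w_{i,j}k_{z_i}$. The self-normalized bound (Abbasi-Yadkori, 2013; Whitehouse et al., 2023, Theorem 1) states that, with probability at least $1-\delta$,
$$\|V_t^{-1/2}Y_t\|\le\sigma\sqrt{\log\det V_t+2\log(1/\delta)}\quad\text{for all }t.$$
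Take $\delta=1/(dT)$, and apply Cauchy–Schwarz to $\mu_{t,j}-f^*_j=V_t^{-1}(Y_t-f^*_j)$.

(2) Use $\det V_{t+1}=(1+\mathbf 1_Z(z_t)s_t(z_t)^2)\det V_t$ and $x\le2\log(1+x)$ on $[0,1]$.

(3) Each completed episode doubles the determinant. Within an episode, $V_t\succeq V_{t'}$ and $\det V_t\le2\det V_{t'}$, so $V_t\preceq2V_{t'}$.

(4) The map $z\mapsto k_z$ is $C^\infty$. For any $n$, piecewise Taylor expansion places all $k_z$ with $z\in Z$ within $T^{-1/2}$ of a subspace of dimension $C_nT^{\bar d/(2n)}$. Splitting the Gram matrix along this subspace and its complement gives $2\Gamma\le C_nT^{\bar d/(2n)}\log(1+T)+1$. ∎

We call the event in (1) the *good event*. The slack in $\beta$ lets us run step 2 over a countable family of pairs for which $(f|_Z,A(\pi,f))$ is dense. The choice can therefore be made measurably.

Let $\nu_m$ be the restriction of $\mathcal N(m,\sigma^2I)\otimes\mathrm{Unif}(\mathcal U)$ to $Z$.

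**Lemma A.2 (Rehearsal learns some ball).** For $N\ge2$, the variable $\Xi=\min_{|m|\le b}\int s_N^2\,d\nu_m$ satisfies $\mathbb E\,\Xi\le4\Gamma/(N-1)$.

*Proof.* Let $1\le t<N$. The function $s_t$ is determined by $z_0,\dots,z_{t-1}$, and $s_t\ge s_N$. Hence
$$\mathbb E\big[\mathbf 1_Z(z_t)s_t(z_t)^2\big]=\mathbb E\int s_t^2\,d\nu_{f^*(z_{t-1})}\ge\mathbb E\,\Xi.$$
Sum over $t$ and use Lemma A.1(2). ∎

Write $\|g\|_{y,r}$ for the supremum of $|g|$ on $\mathbb B(y,r)\times\mathcal U$, and let $\Omega_n^2=\int|\omega|^{2n}S(|\omega|)\,d\omega$.

**Lemma A.3 (Extrapolation).** Let $\|g\|_k\le2B$. For $0<r\le r'$, $n\ge1$ and every $y$,
$$\|g\|_{y,r'}\le(2er'/r)^n\|g\|_{y,r}+C\,(r')^n\,\Omega_n/n!.\tag{4}$$
If the kernel is entire, then for every $\eta\in(0,1)$ and $|m|\le b$,
$$\sup_Z|g|\le C_\eta\,e^{\eta/\sigma^2}\,\|g\|_{L^2(\nu_m)}^{1-\eta}.\tag{5}$$

*Proof.* Fix $u$ and a unit vector $v$. By the reproducing property, the $n$-th derivative of $t\mapsto g(y+tv,u)$ is at most $C\Omega_n$ in absolute value. Interpolate this function at the nodes $ir/n$, $0\le i<n$. On $[0,r']$, the absolute values of the Lagrange polynomials sum to at most
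$$\sum_{i<n}\frac{(r'n/r)^{n-1}}{i!\,(n-1-i)!}=\frac{(2r'n/r)^{n-1}}{(n-1)!}\le(2er'/r)^n.$$
The interpolation error is at most $C(r')^n\Omega_n/n!$. This proves (4).

For an entire kernel, the inequality $|\omega|^{2n}\le(2n)!\,\lambda^{-2n}e^{\lambda|\omega|}$ gives $\Omega_n/n!\le C_\lambda(2/\lambda)^n$ for every $\lambda$. Take $y=m$, $r=\sqrt\eta$ and $r'=2D$. The last term in (4) is then at most $C_Ke^{-Kn}$ for every $K$. Put $\epsilon=\|g\|_{m,r}$. If $\epsilon<1$, choosing $n=\lceil K^{-1}\log(1/\epsilon)\rceil$ with $K$ large yields
$$\sup_Z|g|\le C_\eta\,\epsilon^{1-\eta/2}.$$
For $\epsilon\ge1$ this bound is trivial.

On the convex set $\mathbb B(m,r)\times\mathcal U$, the Gagliardo–Nirenberg inequality states that
$$\|g\|_\infty\le C\|g\|_{L^2}^{1-\bar d/(2n)}\|g\|_{W^{n,2}}^{\bar d/(2n)}\qquad(n>\bar d/2).$$
All derivatives of $g$ are bounded, so $\epsilon\le C_\eta\|g\|_{L^2}^{1-\eta/2}$. Finally, $\nu_m$ has density at least $\kappa e^{-\eta/(2\sigma^2)}$ on this set. This gives (5). ∎

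## B Proofs

### B.1 Sensitivity of the average cost

**Lemma B.1.** Let $f,f'$ be Borel dynamics with values in $\mathbb B_b$, and let (3) hold. For every policy $\pi$,
$$|A(\pi,f)-A(\pi,f')|\le C\sigma^{-2d-2}\sup_Z|f-f'|+2b/T.$$

*Proof.* Consider a closed-loop map $F:\mathbb R^d\to\mathbb B_b$ with invariant law $\zeta$ and bias $h$. We first show that
$$\int|\nabla\bar h(F(x))|\,\zeta(dx)\le C\sigma^{-2d-2}.\tag{6}$$
For $s\in\mathbb R$, let $J(m,s)=\mathbb E|h(m+\sigma w)-s|-|\bar h(m)-s|\ge0$. By (1), $|h-\bar h\circ F|\le1$. Invariance of $\zeta$ then gives
$$\int J(F(x),s)\,\zeta(dx)=\int\big(|h-s|-|\bar h\circ F-s|\big)\,d\zeta\le1.\tag{7}$$

For any function with $|\phi|\le\tau$, we have $\nabla\bar\phi(m)=\sigma^{-1}\mathbb E[\phi(m+\sigma w)w]$. Split this expectation at $|w|=C/\sigma$, with $C$ so large that the tail contributes at most $1$. We obtain
$$|\nabla\bar\phi(m)|\le\Lambda\big(1+\mathbb E|\phi(m+\sigma w)|\big),\qquad\Lambda=C\sigma^{-2}.$$

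Fix $m_0$, and put $s=\bar h(m_0)$ and $v(m)=1+\mathbb E|h(m+\sigma w)-s|$. The choices $\phi=|h-s|$ and $\phi=h-s$ give $|\nabla v|\le\Lambda v$ and $|\nabla\bar h|\le\Lambda v$. For $|m-m_0|\le1/(4\Lambda)$, integration along the segment yields
$$|\bar h(m)-s|\le\tfrac14e^{1/4}v(m)\le v(m)/2.$$
Hence $J(m,s)\ge v(m)/2-1$, and so $|\nabla\bar h(m)|\le2\Lambda(J(m,s)+1)$. Cover $\mathbb B_b$ by $C\Lambda^d$ such balls and apply (7) once for each. This proves (6).

Now let $F_\lambda$, $\lambda\in[0,1]$, interpolate linearly between the closed-loop maps of $f$ and $f'$. Integrating equation (1) for $F_\lambda$ against $\zeta_{\lambda'}$ gives
$$A_{\lambda'}-A_\lambda=\int\big(\bar h_\lambda\circ F_{\lambda'}-\bar h_\lambda\circ F_\lambda\big)\,d\zeta_{\lambda'}.$$
This identity holds for every cost, and $|\nabla\bar h_\lambda|\le\tau/\sigma$. Thus $\lambda\mapsto\zeta_\lambda$ is continuous in total variation. Since $\bar h_\lambda$ has bounded second derivatives, it follows that
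$$\frac{dA_\lambda}{d\lambda}=\int\nabla\bar h_\lambda(F_\lambda)\cdot(F_1-F_0)\,d\zeta_\lambda.$$
We bound the integral over $\mathbb B_D$ by (6). The rest is at most $2b\tau\sigma^{-1}\mathbb P(\sigma|w|>D-b)\le2b/T$. ∎

### B.2 Proof of Theorem 3.1

Let $(\pi_t,f_t)$ be the pair in use at time $t$. On the good event, $A(\pi_t,f_t)\le A^*+1/T$.

**Proof for (1).** Let $h_t$ be the bias of $(\pi_t,f_t)$, shifted into $[0,H]$. Let $\mathbb E_t$ denote expectation given $z_0,\dots,z_t$, and let $v_t$ be the conditional variance of $h_t(x_{t+1})$. Equation (1) reads
$$c(z_t)-A(\pi_t,f_t)=h_t(x_t)-\mathbb E_th_t(x_{t+1})+e_t,\qquad e_t=\bar h_t(f^*(z_t))-\bar h_t(f_t(z_t)).\tag{8}$$
Telescoping within episodes gives $R_T\le2+MH+\mathcal E$, where $\mathcal E=\mathbb E\sum_t|e_t|$.

Let $\Delta_t=\min\{1,|f_t(z_t)-f^*(z_t)|/\sigma\}$. If $\Delta_t<1$, the two transition laws have $\chi^2$ divergence $e^{\Delta_t^2}-1\le2\Delta_t^2$, so $|e_t|\le\sqrt{2v_t}\,\Delta_t$. Otherwise $|e_t|\le H=H\Delta_t^2$. With $\mathcal V=\mathbb E\sum_tv_t$ and $\mathcal I=\mathbb E\sum_t\Delta_t^2$, we get
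$$\mathcal E\le\sqrt{2\mathcal V\mathcal I}+H\mathcal I.$$
By Lemma A.1 and (3), $\mathcal I\le32d\beta^2\Gamma/\sigma^2+3\le H^{o(1)}$.

To bound $\mathcal V$, we telescope once more and use (8):
$$\mathcal V=\mathbb E\sum_t\big[h_t(x_{t+1})^2-h_t(x_t)^2\big]+\mathbb E\sum_t\big[h_t(x_t)^2-(\mathbb E_th_t(x_{t+1}))^2\big]\le MH^2+2H(T+\mathcal E).$$
Solving these inequalities gives $\mathcal E\le C\big(\sqrt{HT\mathcal I}+H(M+\mathcal I)\big)$, which proves the claim.

**Proof for (2).** Let $t\ge N$. On the good event, each component $g$ of $f_t-f^*$ satisfies $|g|\le2\beta s_N$ on $Z$. Apply (5) at the minimizer in Lemma A.2, and then Lemma B.1. This gives
$$A(\pi_t,f^*)-A^*\le C/T+C_\eta\sigma^{-2d-2}e^{\eta/\sigma^2}(\beta^2\Xi)^{(1-\eta)/2}.$$
Telescoping the *true* bias of each policy shows that $\mathbb E\sum_{t\ge N}(c(z_t)-A(\pi_t,f^*))\le MH$. By Jensen's inequality and Lemma A.2,
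$$R_T\le N+MH+C+C_\eta T\sigma^{-2d-2}e^{\eta/\sigma^2}\Big(\frac{4\beta^2\Gamma}{N-1}\Big)^{(1-\eta)/2}.$$
The algorithm does not depend on $\eta$, so we may take $\eta$ arbitrarily small. ∎

### B.3 Proof of Theorem 3.2 and Corollary 3.3

The upper bounds follow from Theorem 3.1 and $R_T\le T$. We prove the lower bounds.

Fix a small $\eta>0$. We write $X\gtrsim X'$ if $X\ge H^{-C\eta}X'$ for all small $\sigma$, where this $C$ depends only on $a$. How small $\sigma$ must be may depend on all fixed quantities. At the end we let $\eta\to0$.

We write $x^{(1)}$ for the first state coordinate. Only the first input coordinate will matter, and we call it $u$. A real Schwartz function is *band-limited* if its Fourier transform has compact support. Such functions are dense in the Schwartz space. If the support lies in $\mathbb B_\xi$, then
$$\|g\|_{k_X}^2\le C\|g\|_{L^2}^2/S(\xi).\tag{9}$$

Fix a band-limited $\chi$ with $\chi(0)=1$ whose Fourier transform is nonnegative and supported in $\mathbb B_1$. It is the characteristic function of a density. Hence $|\chi|\le1$, the function $\chi$ is $1$-Lipschitz, and $\chi_0:=\sup_{|x|\ge1/2}|\chi(x)|\in(0,1)$.

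**The system.** Let $r=\sqrt{2a}-4\eta$. Let $\ell\ge\max\{1,4r\}$ be a constant, and put $y=\ell e_1$. Define
$$W=\{x:\ |x|\le\ell+3r,\ |x^{(1)}|\ge\eta,\ |x^{(1)}-\ell|\ge\eta\},\qquad Y=\mathbb B(y,\eta).$$
Choose a continuous, compactly supported $F^0:\mathbb R^d\to\mathbb R$ such that

- $F^0=r\,\mathrm{sign}(x^{(1)})$ on $W$, and $F^0=\ell$ on $\mathbb B_{\eta/2}$;
- $F^0$ takes values in $[-r,\ell]$ outside $Y$, and $F^0(Y)=[-2r,\ell+r]$.

Choose a band-limited $F$ with $\|F-F^0\|_\infty\le\eta/2$. It attains its extreme values in $Y$, so $F(Y)=F(\mathbb R^d)$. For an integer $m\ge1$ and $0\le\delta\le\sigma/4$, set
$$f_\pm(x,u)=\big(F(x)\pm\delta\psi(x)u\big)e_1,\qquad\psi(x)=\chi\big((x-y)/\ell\big)^m.$$
We will always have $\|\delta\psi\|_{k_X}\le1$. Thus Assumption 2.2 holds with a $B$ that does not depend on $\sigma$.

The cost is $c_0(x)+u^2/2$. Here $c_0$ is Lipschitz with values in $[0,\frac12]$. It equals $\frac12$ for $x^{(1)}\ge\eta$ and $0$ for $x^{(1)}\le-\eta$.

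The mean of the next state lies on the first axis, within $\eta$ of $F^0(x)e_1$. The following facts therefore hold for both signs and for arbitrary actions.

- **(a)** From any state, the next state lies in $W$ with probability at least $q'=e^{-2\eta^2/\sigma^2}$. Indeed, $W$ contains a ball of radius $\eta/2$ whose points are all within $2\eta$ of the mean.
- **(b)** From $x\in W$, the next state lies in $\mathbb B(\mathrm{sign}(x^{(1)})re_1,r-\eta)\subset W\cap\mathbb B_{2r}$, except with probability at most $q=\mathbb P(\sigma|w|>r-2\eta)\lesssim1/H$.
- **(c)** By (a), the two-step law from any state dominates $\alpha\,\mathrm{Unif}(\mathbb B_{\eta/2})$, where $\alpha=q'e^{-(r+2\eta)^2/(2\sigma^2)}$. We have $\alpha H\to\infty$, because $(r+2\eta)^2+4\eta^2<2a$.
- **(d)** By (c), the three-step law from any state has density at least $\alpha e^{-9\eta^2/(2\sigma^2)}\gtrsim1/H$ on $\mathbb B(y,2\eta)$.

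By (c), every policy has bias span at most $\sum_t(1-\alpha)^{\lfloor t/2\rfloor}=2/\alpha\le H$. Hence $f_\pm\in\mathcal F_{B,H}$.

**The optimal bias.** The map $u\mapsto-u$ exchanges the two systems, so they have the same Bellman operator. By (c), its square is a contraction in span on bounded continuous functions. Hence there are $h$ and $A^*$, common to both systems, such that
$$\mathrm{gap}_\pm(x,u):=c(x,u)+\bar h(f_\pm(x,u))-h(x)-A^*$$
has minimum $0$ over $u$ for every $x$. The function $h$ is the bias of a Borel minimizing policy, so $\mathrm{sp}(h)\le H$.

The excess average cost of a policy is the integral of its gap against its invariant law. All invariant densities are dominated by one integrable function. Approximating the minimizing policy almost everywhere thus shows that $A^*$ is also the infimum over continuous policies. Telescoping gives
$$R_T(f_\pm)\ge\mathbb E_\pm\sum_{t<T}\mathrm{gap}_\pm(z_t)-H.\tag{10}$$

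Let $J_j(x)$ be the optimal $j$-step cost, so that $|J_j-jA^*|\le\mathrm{sp}(h)$. Let $n=\lfloor1/(4q)\rfloor$. For $j\le n$, fact (b) gives $J_j(re_1)\ge3j/8$ and $J_j(-re_1)\le j/8$. Therefore
$$\mathrm{sp}(J_j)\ge j/4\quad(j\le n),\qquad\mathrm{sp}(h)\ge n/8\gtrsim H.\tag{11}$$

**The bound $\min\{T,H\}$.** Take $\delta=0$, and let $P$ be the transition operator. Then $J_T=TA^*+h-P^Th$. If $\theta<1$, we have $T\le n$ for small $\eta$. If $\theta\ge1$, fact (c) gives $\mathrm{sp}(P^Th)\le\mathrm{sp}(h)/2$. In both cases (11) yields $\mathrm{sp}(J_T)\gtrsim\min\{T,H\}$.

Choose $x_0$ with $|J_T(x_0)-TA^*|\ge\mathrm{sp}(J_T)/3$. Replacing $c_0$ by $\frac12-c_0$ reverses the sign of this difference. For one of the two costs, every algorithm therefore has $R_T\gtrsim\min\{T,H\}$.

From now on, $\theta>1$ and $x_0=re_1$.

**A set on which the input matters.** Let $\varphi(s)=\bar h(se_1)$. Then $|\varphi'|\le\mathrm{sp}(h)/\sigma$ and $|\varphi''|\le\mathrm{sp}(h)/\sigma^2$. Put
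$$Q_x(u)=u^2/2+\varphi(F(x)+\delta\psi(x)u)-\varphi(F(x)).$$
We have $\mathrm{gap}_\pm(x,u)=Q_x(\pm u)-\min Q_x$ and
$$h(x)+A^*=c_0(x)+\varphi(F(x))+\min Q_x.$$
Since $-\mathrm{sp}(h)/4\le\min Q_x\le0$, it follows that $\mathrm{sp}(\varphi\circ F)\ge\mathrm{sp}(h)/2$.

Recall that $F(Y)=F(\mathbb R^d)$ is a fixed bounded interval. By the mean value theorem, $|\varphi'\circ F|\ge\kappa\,\mathrm{sp}(h)$ at some point of $Y$. The bound on $\varphi''$ and (11) then give a ball $G\subset\mathbb B(y,2\eta)$ of radius $\kappa\sigma^2$ on which $|\varphi'\circ F|\gtrsim H$.

By (d), the number of visits to $G$ at the times $3,6,\dots$ dominates a binomial variable with mean $\gtrsim T/H$. For small $\eta$ this mean tends to infinity. Thus, under any algorithm,
$$\#\{t<T:x_t\in G\}\gtrsim T/H\quad\text{with probability }1-o(1).\tag{12}$$

Let $\gamma(x)=\delta\psi(x)\varphi'(F(x))$ and $\varepsilon=\delta^2H/\sigma^2$. Taylor's formula gives $|Q_x(u)-u^2/2-\gamma(x)u|\le\varepsilon u^2/2$. We bound $\min Q_x$ by the value at $-\mathrm{sign}(\gamma)\min\{1,|\gamma|/(1+\varepsilon)\}$. This shows that the nonnegative function $\Sigma=\mathrm{gap}_++\mathrm{gap}_-$ satisfies
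$$\Sigma(x,u)\ge(1-\varepsilon)u^2+\min\Big\{|\gamma(x)|,\frac{\gamma(x)^2}{1+\varepsilon}\Big\}.\tag{13}$$

**Testing the sign.** Let $T'\le T-1$ be a stopping time, and let $\mathbb P_\pm$ be the laws of $(z_0,\dots,z_{T'})$. Then
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)=2\delta^2\sigma^{-2}\,\mathbb E_+\sum_{t<T'}\psi(x_t)^2u_t^2.\tag{14}$$
Suppose that (14) is at most $\frac12$, and that $\sum_{t\le T'}\Sigma(z_t)\ge X$ with $\mathbb P_+$-probability at least $\frac34$. By Pinsker's inequality, this event has mass at least $\frac14$ under $\mathbb P_+\wedge\mathbb P_-$. The gaps are nonnegative, so (10) gives
$$R_T(f_+)+R_T(f_-)\ge X/4-2H.\tag{15}$$

**All kernels, $\theta>3/2$.** Let $\Upsilon=\min\{T^{2/3},\sqrt{HT}\}$, which exceeds $H$ by a fixed power of $H$. Take $m=1$ and $\delta=\sigma/(2\sqrt\Upsilon)$. Let $T'$ be the first $t$ with $\sum_{i\le t}u_i^2\ge\Upsilon$, or $T-1$ if there is none. Then (14) is at most $\frac12$.

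Moreover, $\varepsilon\to0$ and $|\gamma|\gtrsim\delta H$ on $G$. If the threshold $\Upsilon$ is reached, the first term of (13) contributes at least $\Upsilon/2$. Otherwise, on the event (12), the second term contributes
$$\gtrsim\frac TH\min\{\delta H,\delta^2H^2\}\gtrsim\min\Big\{\frac T{\sqrt\Upsilon},\frac{HT}\Upsilon\Big\}\ge\Upsilon.$$
By (15), for small $\eta$ one of the two systems has $R_T\gtrsim\Upsilon$. This completes the first row of the table.

**Kernels that are not entire, $1<\theta<3$.** There are $\lambda$ and $\xi_j\to\infty$ with $S(\xi_j)\ge e^{-\lambda\xi_j}$, since otherwise all exponential moments would be finite. Take $m=\lfloor\ell\xi_j\rfloor$, and let $\sigma\to0$ along the sequence defined by $\chi_0^m=1/H$.

The spectrum of $\psi$ lies in $\mathbb B_{\xi_j}$. By (9),
$$\|\psi\|_{k_X}^2\le C_\ell\,H^{\lambda/(\ell\log(1/\chi_0))}.$$
We fix $\ell$ so large that $\|\delta\psi\|_{k_X}\le1$ whenever $\delta\le\sqrt{H/T}$. On $\mathbb B_{2r}$ we have $|\psi|\le1/H$. On $G$ we have $\psi\ge(1-2\eta)^m\gtrsim1$.

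By (a) and (b), the probability $p_t=\mathbb P(x_t\notin W)$ satisfies $p_0=0$ and $p_{t+1}\le q+(1-q')p_t$. Hence $p_t\le q/q'$, and $\mathbb P(|x_t|>2r)\le q/q'+q\lesssim1/H$. It follows that $\mathbb E_+\psi(x_t)^2\lesssim1/H$.

Take $T'=T-1$ and $\delta=H^{-C\eta}\sqrt{H/T}$, with $C$ large enough that (14) is at most $\frac12$. On $G$ we have $|\gamma|\gtrsim\delta H$. Since $1<\theta<3$, for small $\eta$ this exceeds $2(1+\varepsilon)$. Thus (13) gives $\Sigma\ge|\gamma|/2$ on $G$. By (12) and (15), one of the two systems has
$$R_T\gtrsim\delta T\gtrsim\sqrt{HT}.$$
This proves Theorem 3.2. ∎

**Proof of Corollary 3.3.** Take $m=1$. Let $\phi:\mathbb R^d\to[0,1]$ be continuous, equal to $0$ on $\mathbb B_{2r}$ and to $1$ on $\mathbb B(y,2\eta)$. Let $\Pi$ consist of the policies $\phi\pi$ with $\pi$ continuous.

An on-policy algorithm plays $u=\phi(x)v$ with $|v|\le1$. In terms of $v$, the gain is $\delta\phi\psi$ and the input cost is $\phi^2v^2/2$. The construction of $h$ and $G$ applies to this problem without change. Inequality (13) holds on $G$, where $\phi=1$, and $\Sigma\ge0$ everywhere. The new gain vanishes on $\mathbb B_{2r}$. Hence the last two paragraphs of the preceding proof apply, now for every kernel and all small $\sigma$. ∎

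### B.4 Proof of Theorem 3.4

**Upper bounds.** Choose $D$ so that (3) holds with $T=\lceil1/\sigma\rceil$. By Lemma B.1, it suffices to find a $\mathbb B_b$-valued estimate $\hat f$ with $\sup_Z|\hat f-f^*|\le C\sigma^{2d+3}$. We then return a nearly optimal policy for $\hat f$.

Cover $Z$ by $\sigma^{-O(1)}$ congruent cubes, on each of which $f^*$ varies by at most $\sigma^{2d+3}$. Play uniform actions. In each cube, average the first $\sigma^{-C}$ transitions and project the result onto $\mathbb B_b$. At each step, a given cube is hit with conditional probability at least $\sigma^{C}$ with resets, and at least $e^{-C/\sigma^2}$ without. Binomial and Gaussian tail bounds give the claims for resets and for $p<1$.

For $p\ge1$, rehearse for $N$ steps, where $\log N\gg L$. Take any $\hat f\in\mathcal M_N$, with the model defined for horizon $N$ and $H=\tau$. By Lemmas A.1 and A.2 and Markov's inequality, with probability at least $\frac23$ there is an $m\in\mathbb B_b$ such that every component $g$ of $\hat f-f^*$ satisfies
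$$\|g\|_{L^2(\nu_m)}^2\le N^{-1/2}.$$
The function $g$ is Lipschitz, and $\nu_m$ has density at least $\kappa$ on $\mathbb B(m,\sigma)\times\mathcal U$. Hence $\min\{\|g\|_{m,\sigma},\sigma\}^{\bar d+2}\le CN^{-1/2}$, and so $\|g\|_{m,\sigma}\le N^{-\kappa}$. Stirling's formula gives $\Omega_n/n!\le C^nn^{-(1-1/p)n}$.

If $p>1$, apply (4) with $r=\sigma$, $r'=2D$ and $n=\lceil CL/\log L\rceil$. The remainder is at most $\sigma^{2d+3}$. The first term is at most $(C/\sigma)^nN^{-\kappa}$. Thus $\log N=O(L^2/\log L)$ suffices.

If $p=1$, there is a constant $r_0$ such that the remainder in (4) with $r'=r_0$ is at most $C2^{-n}$. Optimizing over $n$ gives
$$\|g\|_{y,r_0}\le C\,\|g\|_{y,r}^{\,\log2/\log(4er_0/r)}.$$
Apply this once with $r=\sigma$. Then apply it a bounded number of times with $r=r_0/2$, moving the center by $r_0/2$ each time. We obtain $\sup_Z|g|\le CN^{-\kappa/L}$, so $\log N=O(L^2)$ suffices.

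**Lower bounds.** We start the system in a shallow well at $e_1$, while its average cost is decided in a deep well at $0$.

Let $K=\mathbb B(e_1,\frac1{10})$. Let $F^0$ be smooth, $[0,1]$-valued, supported in $K$, and equal to $1$ on $\mathbb B(e_1,\frac1{20})$. Choose a band-limited $F$ such that $F-F^0$ and its gradient are bounded by $\frac1{10}$, and
$$F(e_1)=1,\qquad F(0)=0,\qquad\nabla F(0)=0.$$
This is possible because a dense subspace stays dense under finitely many continuous affine constraints.

Let $\psi$ satisfy $\psi(0)=\sigma$ and $\|\psi\|_{k_X}\le\sigma^{3/4}$. Then $\psi$ and $\nabla\psi$ are $O(\sigma^{3/4})$. Put
$$f_\pm=(F\pm\psi u)e_1,\qquad x_0=e_1,\qquad c=\mathbf 1\{x^{(1)}>0\},$$
and let $\Pi$ be the class of all continuous policies.

*No policy is good for both signs.* Let $\zeta_\pm$ be the invariant laws of a policy $\pi$. Balancing the flows into and out of $K$ gives
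$$\zeta_\pm(K)\le\Phi(-0.7/\sigma)/\Phi(-0.1/\sigma)\le\sigma.$$
Outside $K$ we have $|F(x)|\le|x|/10$. By invariance,
$$\int|x|\,d\zeta_\pm\le\frac1{10}\int|x|\,d\zeta_\pm+O(\sigma^{3/4}).$$
Hence $\zeta_\pm(\mathbb B_{\sigma^{2/3}})=1-o(1)$. On this ball, $f_\pm=(\pm\sigma u+o(\sigma))e_1$. Uniformly in $\pi$, we obtain
$$A(\pi,f_\pm)=\int\Phi(\pm\pi(x))\,\zeta_\pm(dx)+o(1),\qquad A^*=\Phi(-1)+o(1).$$

Up to $o(1)$ in total variation, both invariant laws are mixtures of the laws $\mathcal N(se_1,\sigma^2I)$ with $|s|\le\sigma$. These laws share a component of mass $2\Phi(-1)$. Since $\Phi(u)+\Phi(-u)=1$, the two excess costs sum to at least
$$2\Phi(-1)\big(1-2\Phi(-1)\big)-o(1)>\tfrac15.$$
A successful algorithm must therefore produce trajectory laws at total variation distance at least $\frac13$.

*The signs are hard to distinguish.* Let $\sqrt\sigma\le r\le\frac1{20}$. On $\mathbb B(e_1,r)$ we have $|F-1|\le r/10$ and $|\psi|\le r/4$. The state thus remains in this ball as long as $\sigma|w_t|\le r/2$. Coupling the two trajectories step by step gives
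$$\frac13\le N^*\Big(\mathbb P(\sigma|w|>r/2)+\sigma^{-1}\sup_{\mathbb B(e_1,r)}|\psi|\Big).\tag{16}$$

Suppose that $p<1$, and fix $p'\in(p,1)$. There is a function $\psi_0$ supported in $\mathbb B_{1/2}$ with $\psi_0(0)=1$ and $|\hat\psi_0(\omega)|\le Ce^{-|\omega|^{p'}}$ (Ingham, 1934; take products over the coordinates). It belongs to the RKHS of $k_X$. With $\psi=\sigma\psi_0$ and $r=\frac1{20}$, inequality (16) gives $\log N^*\ge\kappa/\sigma^2$.

Suppose that $p\ge1$. For an integer $m\ge1$, let $\vartheta=m^{1/p-1}\le1$ and
$$\psi(x)=\sigma\,\chi(x)\left(\frac{\sin(\vartheta(1-x^{(1)}))}{\sin\vartheta}\right)^m.$$
Its spectrum lies in $\mathbb B_{1+m^{1/p}}$. By (9), $\|\psi\|_{k_X}\le\sigma(Cm^{1-1/p})^m$. This is at most $\sigma^{3/4}$ if we take $m=\lfloor\kappa L/\log L\rfloor$ for $p>1$, and $m=\lfloor\kappa L\rfloor$ for $p=1$.

With $r=\sqrt\sigma$, we have $\sigma^{-1}|\psi|\le(2\sqrt\sigma)^m$ on $\mathbb B(e_1,r)$. Inequality (16) then gives $\log N^*\ge\kappa\min\{1/\sigma,mL\}=\kappa mL$, which is the claimed order in both cases. ∎
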